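# The Optimal Time Complexity of Data-Parallel Training under Arbitrary Adaptive Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the time that $n$ workers need to find a stationary point of a high-dimensional smooth nonconvex function from stochastic gradients. The workers may have arbitrary computation speeds and arbitrary uplink and downlink bit rates. Our lower bound holds for **every randomized protocol**, so it covers Top-$K$, low-rank and data-adaptive compressors, error feedback, lazy aggregation and local steps. Earlier lower bounds of this kind prescribed the compressor. The bound is attained by Rateless SGD, which finds the compression level of each worker online, without knowing the hardware. We also show that i) an $s$-fold speedup over one worker costs $\Theta(sd)$ bits per step, and ii) the lower bound extends to all symmetric networks, up to logarithmic factors. The hard instances use only additive isotropic Gaussian noise.

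## 1 Introduction

Large models are usually trained by data parallelism. Many workers sample from the same distribution and cooperate to solve

$$\min_{x\in\mathbb R^d}\ \big\{f(x):=\mathbb E_{\xi\sim\mathcal D}[f_\xi(x)]\big\}.\tag{1}$$

Let $f$ be $L$-smooth, let $f(0)-\inf f\le\Delta$, and let the stochastic gradients have variance at most $\sigma^2$. The goal is a point with $\|\nabla f(x)\|^2\le\varepsilon$. Put

$$K:=\frac{L\Delta}{\varepsilon},\qquad N:=\max\Big\{1,\Big\lceil\frac{\sigma^2}{\varepsilon}\Big\rceil\Big\}.$$

Minibatch SGD reaches the goal in $O(K)$ steps with batch size $N$. For one worker this is optimal (Arjevani et al., 2023).

### 1.1 Compression in data-parallel training

Sharing a batch among workers saves computation, but then $d$-dimensional vectors must cross the network at every step. Compression is meant to remove this cost. We ask how much training time the best possible compression scheme can save, and which compression level each worker should use.

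### 1.2 Protocols with bidirectional communication

To cover all schemes at once, we model only the hardware.

**Definition 1 (Protocol).** A server and $n$ workers share an unlimited random string.

- Worker $i$ chooses a query point at each time $0,h_i,2h_i,\dots$ and receives a stochastic gradient at that point $h_i$ later.
- A link of rate $\beta$ accepts one bit at each time $0,1/\beta,2/\beta,\dots$ and delivers it $1/\beta$ later. Worker $i$ has an uplink of rate $\beta_i^\uparrow$ and a downlink of rate $\beta_i^\downarrow$.
- Each query and each bit is an arbitrary measurable function of the random string and of what the node has received.

Simultaneous events occur in a fixed order, with deliveries first. At the end, every node outputs a point.

Fixed slots cost only constant factors. A completed computation with an arbitrary starting time contains a full slot of length $h_i/2$. Silence on a link can be encoded by doubling its rate.

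## 2 Motivation and Background

### 2.1 Adaptive compressors and lazy aggregation

EF21 (Richtárik et al., 2021) compresses at a fixed level, and LAG (Chen et al., 2018) lets a worker skip a message. AdaCGD (Makarenko et al., 2022) chooses among many levels by inspecting the current gradient. One motivation given there is that levels tailored to each client should shorten training on unequal hardware. That analysis bounds the number of iterations. It does not determine which levels are best, or how much adaptivity can gain.

### 2.2 Existing lower bounds for compressed methods

Huang et al. (2022) and He et al. (2023) prove lower bounds in which an adversary chooses the compressor and the algorithm obeys a support or span restriction. Table 1 lists the closest results on wall-clock time.

**Table 1.** Lower bounds on the time needed for problem (1).

| Work | System | Messages | Any protocol? |
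|---|---|---|---|
| Tyurin et al. (2024) | server, unequal workers, free downlink | a worst-case unbiased compressor | ✗ |
| Tyurin (2025) | server, equal workers, both directions | random sparsification | ✗ |
| Tyurin (2026) | networks with limited bandwidth | coordinates chosen independently of the instance | ✗ |
| **Theorem 1** | server, unequal workers, both directions | **arbitrary** | ✓ |
| **Theorem 4** | symmetric networks | **arbitrary** | ✓ |

These restrictions matter. In the usual hard instances, one unit of progress is one new coordinate, which a greedy compressor can announce in a very short message. Such instances leave room for adaptive compression to gain a factor polynomial in $d$.

### 2.3 Lower bounds in bits

Unrestricted bounds are known when the workers hold different functions (Tsitsiklis and Luo, 1987; Korhonen and Alistarh, 2021; Ghadiri et al., 2024). They do not apply to (1), which one worker can solve without communicating. Unrestricted bounds are also known for estimating a single Gaussian mean (Braverman et al., 2016; Barnes et al., 2020). We show that a smooth function can force $\Omega(K)$ such estimation problems to be solved one after another.

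## 3 Summary of Contributions

• **A lower bound for all protocols.** No protocol beats the time $Kt^\star$ by more than a constant factor, where $t^\star$ is an explicit function of the hardware (Theorem 1). For equal workers, this removes both the restriction on messages and the logarithmic losses from the bound of Tyurin (2025).

• **Optimal compression levels, found online.** Rateless SGD takes time $O(Kt^\star)$, with every bit counted (Theorem 2). Adapting the levels to the hardware is therefore enough. Adapting them to the gradients gains at most a constant factor in the worst case.

• **The price of a speedup.** Finishing in $S\ll NK$ rounds of parallel gradient evaluations requires $\Omega(dNK^2/S)$ bits in total, and this is tight (Theorem 3).

• **General networks.** On every symmetric network, the time is bounded below in terms of minimum cuts, even with coding at intermediate nodes (Theorem 4).

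## 4 Rateless SGD: A Hardware-Adaptive Method

### 4.1 A compressor with a fixed bit length

**Definition 2.** Given $v\in\mathbb R^d$, let $r$ be the unbiased random rounding of $\|v\|$ to its neighbors in $\{0\}\cup\{2^j\sqrt\varepsilon:j\ge0\}$. Draw $\xi_1,\dots,\xi_p\sim\mathcal N(0,I_d)$ from the shared string and set

$$\mathcal Q_p(v):=\frac rp\sqrt{\frac\pi2}\sum_{a=1}^p\operatorname{sign}\langle\xi_a,v\rangle\,\xi_a .$$

The message has $p$ bits for the signs and $p$ bits for $r$. If $r$ does not fit, we speak of an *overflow*.

**Lemma 1.** *We have $\mathbb E\mathcal Q_p(v)=v$ and $\mathbb E\|\mathcal Q_p(v)\|^2\le(1+2d/p)(2\|v\|^2+\varepsilon)$.*

*Proof.* The case $v=0$ is trivial. Otherwise the vectors $\sqrt{\pi/2}\operatorname{sign}\langle\xi_a,v\rangle\xi_a$ are independent, with mean $v/\|v\|$ and second moment $\pi d/2$. The factor $r$ is independent of them, with $\mathbb Er=\|v\|$ and $\mathbb Er^2\le2\|v\|^2+\varepsilon$. ∎

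### 4.2 The method

Workers stream short packets until the server has heard enough. The compression level of a worker is determined by the number of packets it manages to deliver. Weighting workers by the precision of their messages follows Shadowheart SGD and its adaptive variant (Tyurin et al., 2024).

**Algorithm 1: Rateless SGD.** Input: $x^0=0$, stepsize $\gamma$, number of steps $\bar K$, batch size $N$, and $p=\lceil d/n\rceil$.

*Worker $i$:*

1. In even query slots, run a private copy of SGD with batch size $N$ and stepsize $\gamma$.
2. In odd slots, query the newest server iterate $x^k$ decoded so far. Let $v$ be the average of the $b$ answers obtained at $x^k$, keeping at most $N$ of them.
3. Whenever the uplink is free and $b\ge1$, send the packet $(k,b,\mathcal Q_p(v))$, using fresh randomness and $3p$ bits.

*Server, at step $k$:*

4. For each worker $i$, choose $b$ and $\nu\le n$ received packets with index $k$ and batch sizes at least $b$, so that $\omega_i:=b\nu/n$ is largest. Break ties by arrival order. Let $g_i$ be the mean of the chosen packets.
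5. Once $\sum_i\omega_i\ge N/2$, put $g=\sum_i\omega_ig_i/\sum_i\omega_i$ and $x^{k+1}=x^k-\gamma\mathcal Q_d(g)$. Append the message for $\mathcal Q_d(g)$ to every downlink queue.

A node that completes $\bar K$ steps outputs one of its first $\bar K$ iterates, chosen uniformly at random.

## 5 Theory

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. The theorems are proved in the appendix.

### 5.1 Assumptions

**Assumption 1.** The function $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$.

**Assumption 2.** Each query $x$ is answered, using fresh independent randomness, by a vector with mean $\nabla f(x)$ and variance at most $\sigma^2$.

A protocol *solves the problem in time $t$* if, for every function and oracle satisfying these assumptions, with probability at least $2/3$ some output at time $t$ has $\|\nabla f(x)\|^2\le\varepsilon$.

### 5.2 The time of one step

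Let $t^\star$ be the smallest $t$ such that

$$\max_i\Big\lfloor\frac t{h_i}\Big\rfloor\ge N\qquad\text{or}\qquad\sum_{i:\ \beta_i^\downarrow t\ge d}\Big\lfloor\frac t{h_i}\Big\rfloor\min\Big\{1,\frac{\beta_i^\uparrow t}d\Big\}\ge N.\tag{2}$$

The first condition says that one worker computes a whole batch. In the second, the two directions play different roles. A slow uplink discounts the gradients of a worker proportionally, whereas a worker that cannot download $d$ bits contributes nothing.

### 5.3 Optimal complexity

**Time with a server.** Our main result is the following lower bound.

**Theorem 1.** *Let $K\ge C$ and $d\ge CK^2\log(2nNK)$. For all $(h_i,\beta_i^\uparrow,\beta_i^\downarrow)_{i\le n}$, no protocol solves the problem in time $cKt^\star$. This holds even for the oracle $\nabla f(x)+\mathcal N(0,\sigma^2I_d/d)$.*

**Theorem 2.** *Let $K\ge1$ and $d\ge Cn\log(2nNK)$. With suitable $\gamma=\Theta(1/L)$ and $\bar K=\Theta(K)$, Algorithm 1 solves the problem in time $O(Kt^\star)$.*

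Since $\lfloor t/h\rfloor=\Theta(t/h)$ for $t\ge h$, we obtain the following.

**Corollary 1.** *Under the conditions of both theorems, the optimal time is $\Theta(Kt^\star)$. For equal workers it is*

$$\Theta\left(K\min\left\{hN,\ \ h+\frac{hN}n+\sqrt{\frac{hN}n\cdot\frac d{\beta^\uparrow}}+\frac d{\beta^\downarrow}\right\}\right).$$

For large $n$, a linear speedup thus requires links that carry $\Omega(d)$ bits in each direction while a worker computes its share of one batch.

**Total communication.** Consider protocols with $S$ rounds. In each round, every worker obtains one stochastic gradient, and then the workers write on a public board. The board and the shared string determine who writes next and when the round ends.

**Theorem 3.** *Under the conditions of Theorem 1, suppose that such a protocol solves the problem with $S\le cNK$ and always writes at most $B$ bits. Then $B\ge c\,dNK^2/S$. This is tight up to a constant when $S\ge CK$ and $nS\ge CNK$.*

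**General networks.** Replace the star in Definition 1 by any graph on $n$ nodes with rates $\beta_{ij}=\beta_{ji}$. Routers have $h_i=\infty$ and make no queries. Let $\lambda(U)$ be the least capacity of a cut that separates two nodes of $U$, with $\lambda=\infty$ for singletons. Define

$$t^\circ:=\min\Big\{t:\ \text{some set }U\text{ has }\ t\lambda(U)\ge d\ \text{ and }\ \sum_{i\in U}\lfloor t/h_i\rfloor\ge N\Big\}.$$

**Theorem 4.** *Let $K\ge C\log^2(2n)$ and $d\ge CK^2\log(2nNK)$. No protocol on this network solves the problem in time $cKt^\circ/\log^3(2n)$.*

For equal computation times, $Kt^\circ$ is the rate attained by Tyurin (2026), with communication counted in coordinates.

## 6 Discussion and Limitations

The results are worst-case statements in high dimension, and we report no experiments. They do not contradict the practical gains of adaptive compression. They show that any explanation of more than a constant-factor gain over Algorithm 1 must use structure beyond smoothness and bounded variance.

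The hardware is static, and local arithmetic is free. Our oracle does not allow one sample to be evaluated at several points, as variance-reduced methods require. The construction is nonconvex in an essential way, and we do not settle the convex case.

## References

- E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT, 2019.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- D. Bakry, M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.
- K. Ball. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.
- L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
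- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- T. Chen, G. Giannakis, T. Sun, W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. NeurIPS, 2018.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
- R. Gomory, T. C. Hu. Multi-terminal network flows. *J. SIAM*, 1961.
- Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297, 2023.
- X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.
- J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.
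- M. Makarenko, E. Gasanov, R. Islamov, A. Sadiev, P. Richtárik. Adaptive compression for communication-efficient distributed training. arXiv:2211.00188, 2022.
- P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. NeurIPS, 2021.
- J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
- A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. Preprint, 2025.
- A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
- A. Tyurin, M. Pozzi, I. Ilin, P. Richtárik. Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity. NeurIPS, 2024.

# APPENDIX

## A Basic facts

**Fact 1** (Ball, 1997). If $u$ is uniform on the unit sphere of $\mathbb R^q$, then $\Pr(\langle u,v\rangle\ge1)\le\exp(-q/(2\|v\|^2))$.

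**Fact 2** (Bakry and Émery, 1985). For the same $u$ with $q\ge4$, every positive $C^1$ function $g$ satisfies

$$\mathbb E\Big[g(u)\log\frac{g(u)}{\mathbb Eg(u)}\Big]\le\frac1q\,\mathbb E\frac{\|\nabla g(u)\|^2}{g(u)}.$$

**Fact 3.** If $\mathbb Ee^{\langle\lambda,Z\rangle}\le e^{\eta\|\lambda\|^2/2}$ for all $\lambda$, then $\|\mathbb E[Z\mid E]\|^2\le2\eta\log(1/\Pr E)$ for every event $E$ of positive probability. To see this, apply Jensen's inequality conditionally on $E$, with $\lambda=\mathbb E[Z\mid E]/\eta$.

**Fact 4** (Gomory and Hu, 1961). Every undirected capacitated graph has a weighted tree on the same nodes with two properties. Deleting a tree edge defines a cut whose capacity is the weight of that edge. The minimum cut between two nodes equals the least weight on their tree path.

## B Proofs for Section 5

Section B.1 proves the upper bound. For the lower bounds, Section B.2 builds a chain of hidden directions in which each new direction is protected by a sequence of random *keys*. The gradient points toward a key only if the query already correlates with the previous key, or with that key itself. Section B.3 reduces the problem to one link of the chain. Section B.4 bounds how fast keys can be learned and passed on, and Sections B.5–B.7 conclude.

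### B.1 Theorem 2

*Convergence.* All message lengths are fixed, so the schedule and the weights $\omega_i$ do not depend on the data. Ignore overflows for now. Condition on $x^k$ and put $G=\|\nabla f(x^k)\|$.

The vectors compressed in the chosen packets of worker $i$ have mean $\nabla f(x^k)$ and variance at most $N\varepsilon/b$, and so does their average. Given these vectors, the compression errors are independent and centered. Lemma 1 and the bounds $d/p\le n$, $\nu\le n$, $b\le N$ give

$$\mathbb E\|g_i-\nabla f(x^k)\|^2\le\frac{N\varepsilon}b+\frac{3n}\nu\Big(2G^2+\frac{2N\varepsilon}b+\varepsilon\Big)\le\frac N{\omega_i}(6G^2+10\varepsilon).$$

The $g_i$ are independent and $\sum_i\omega_i\ge N/2$, so $g$ has variance at most $12G^2+20\varepsilon$. Hence $\mathcal Q_d(g)$ is unbiased, with second moment at most $C(G^2+\varepsilon)$. The same holds for the private minibatch gradients. For $\gamma=c/L$, smoothness gives

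$$\mathbb Ef(x^{k+1})\le f(x^k)-\frac\gamma2G^2+\frac{\gamma\varepsilon}{24}.$$

With $\bar K=\lceil24\Delta/(\gamma\varepsilon)\rceil$, the output has $\mathbb E\|\nabla f\|^2\le\varepsilon/6$. It therefore fails with probability at most $1/6$.

At most $n^2+1$ encoded vectors are used per step, and their expected squared norms sum to at most $Cn^2NK\varepsilon$ over the run. An overflow requires a squared norm above $2^p\varepsilon$. Since $p\ge C\log(2nNK)$, a used vector overflows with probability at most $1/6$. The pair $(k,b)$ also fits in $p$ bits.

*Time.* If the first condition in (2) holds at $t^\star$, a private run ends by time $2\bar Kt^\star$. Otherwise put $n_i=\lfloor t^\star/h_i\rfloor<N$ and $e_i=\min\{1,\beta_i^\uparrow t^\star/d\}$. Call worker $i$ *useful* if $\beta_i^\downarrow t^\star\ge d$, $n_i\ge1$ and $e_i\ge1/(2n)$. By (2), the sum of $n_ie_i$ over useful workers is at least $N/2$.

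Suppose that $x^j$ is formed by time $40jt^\star$ for all $j\le k$. A useful worker then decodes $x^k$ by time $(40k+3)t^\star$. Unless the server has already moved on, the worker has $n_i$ answers at $x^k$ at most $3t^\star$ later.

It next finishes the packet in transit and sends $\lceil ne_i\rceil$ more. These are at most $4ne_i$ packets of at most $6d/n$ bits each, which take at most $26t^\star$ including slot alignment. At that point $\omega_i\ge n_ie_i$. Thus $x^{k+1}$ is formed by time $40(k+1)t^\star$, and induction completes the proof. ∎

### B.2 The hard function

Hidden directions, a bounded change of variables and a quadratic term are standard since Carmon et al. (2020). Arjevani et al. (2023) use a smooth indicator of the current level. The new ingredient is the keys, which lie in separate blocks of constant radius.

Fix smooth nondecreasing functions $\chi,\Phi,\Psi:\mathbb R\to[0,\infty)$ with compactly supported derivatives, such that

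- $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$;
- $\Phi'\ge5$ on $[-1,3]$;
- $\Psi=0$ on $(-\infty,1]$ and $\Psi'\ge1$ on $[2,3]$.

Since $\chi\ge0$ and $\chi''$ is bounded, we have $(\chi')^2\le C\chi$.

The map $\rho_R(x)=\big(1-\chi(\|x\|^2/R^2-1)\big)x$ is the identity on the ball of radius $R$ and has norm at most $\sqrt2R$. In every dimension, its first two derivatives are bounded by $C$ and $C/R$.

Let $T$ be the number of levels and $m$ the number of keys per level. A point $v\in\mathbb R^d$ contains a part $x$, made of $T$ blocks of $\lfloor d/(2T)\rfloor$ coordinates. It also contains parts $y_1,\dots,y_m\in\mathbb R^q$, where $q=\lfloor d/(2m)\rfloor$.

Draw independent uniform unit vectors $u_j$ in block $j$ of $x$, for $1\le j\le T$. Also draw independent uniform unit keys $\kappa_{j,\ell}\in\mathbb R^q$, for $0\le j<T$ and $1\le\ell\le m$. For absolute constants $C_0,C_1\ge1$ chosen below, let $R=C_1m\sqrt T$ and

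$$z_j=\langle u_j,\rho_R(x)\rangle,\qquad w_{j,\ell}=\langle\kappa_{j,\ell},\rho_{C_1}(y_\ell)\rangle,\qquad w_{j,0}=2,\qquad w_{j,m+1}=z_{j+1}.$$

With $\theta_0=1$ and $\theta_j=\chi(z_j-2)$, define

$$a_j=\theta_j\prod_{i>j}(1-\theta_i),\qquad\varphi_j=\sum_{\ell=0}^m\chi(w_{j,\ell}-1)\,\Phi(w_{j,\ell+1}),$$

$$f(v)=\tfrac12\|v\|^2-W(v),\qquad W=C_0m\sum_{j=1}^T\Psi(z_j)+\sum_{j=0}^{T-1}a_j\varphi_j.$$

Write $f^{(j)}$ for $f$ with $u_{j+1},\dots,u_T$ replaced by zero. It involves no key of a level above $j$.

**Lemma 2.** *If $|c_j|\le1$ for all $j$, then the gradient and Hessian of $H(z)=\sum_{j=0}^Tc_ja_j(z)$ have norm at most $C$.*

*Proof.* Toss independent coins with success probabilities $\theta_j$. Then $a_j$ is the probability that $j$ is the last success. The function $H$ is multilinear in $\theta$, and for $i<k$,

$$|\partial_{\theta_i}H|\le2\prod_{r>i}(1-\theta_r),\qquad|\partial_{\theta_i}\partial_{\theta_k}H|\le2\prod_{r>i,\,r\ne k}(1-\theta_r).$$

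Using $(\chi')^2\le C\chi$, we get $\|\nabla H\|^2\le C\sum_ia_i\le C$. The diagonal entries of the Hessian are bounded. Its off-diagonal part has squared Frobenius norm at most

$$C\sum_{i<k}\theta_i\theta_k\prod_{r>i,\,r\ne k}(1-\theta_r)\le C,$$

because each summand is the probability that $i$ and $k$ are the last two successes. ∎

**Lemma 3.** *For suitable $C_0$ and $C_1$, the following hold.*

*(a) The function $f$ is $Cm$-smooth and $f(0)-\inf f\le CmT$.*

*(b) If $\|\nabla f(v)\|\le1$, then $z_T>3$.*

*(c) The Jacobian of $\nabla f^{(j)}(v)$ with respect to any one key has operator norm at most $C$, for all $v$ and all keys of norm at most $2$.*

*(d) If $j<T$, $w_{j,m}\le1$, and $z_i<1$ for all $i>j$, then $\nabla f(v)=\nabla f^{(j)}(v)$.*

*Proof.* (a) The gap bound follows from $0\le W\le CmT$.

Regard $W$ first as a function of $\rho_R(x)$ and the $\rho_{C_1}(y_\ell)$. Each $\varphi_j$ and its first two derivatives are bounded by $Cm$. The second derivative of $\sum_j a_j\varphi_j$ along a unit direction is

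$$\sum_j a_j''\varphi_j+2\sum_j a_j'\varphi_j'+\sum_j a_j\varphi_j''.$$

By Lemma 2 and $\sum_j a_j\le1$, this is at most $Cm$ in absolute value. The $\Psi$ terms also contribute at most $Cm$, because the $u_j$ are orthonormal.

In the same way, the gradients in the two kinds of blocks are bounded by $Cm\sqrt T$ and $C$. The chain rule now gives $\|\nabla^2W\|\le Cm$ and

$$\|\nabla_xW\|\le Cm\sqrt T,\qquad\|\nabla_{y_\ell}W\|\le C,\tag{3}$$

with $C$ independent of $C_1$.

(b) We have $\|v-\nabla W(v)\|\le1$. For large $C_1$, (3) places $x$ and all $y_\ell$ in the interior of the balls on which the maps $\rho$ are the identity. Taking the inner product with $u_i$ gives

$$z_i+1\ge C_0m\Psi'(z_i)+\sum_j\varphi_j\,\partial_{z_i}a_j+a_{i-1}\chi(w_{i-1,m}-1)\Phi'(z_i).\tag{4}$$

The sum is at least $-Cm$ by Lemma 2. Choose $C_0$, before $C_1$, so that the right side is at least $5$ whenever $z_i\in[2,3]$. Then no $z_i$ lies in $[2,3]$.

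Consequently all derivatives $\partial_{z_i}a_j$ vanish. Moreover $a_j=1$ for the last index $j$ with $z_j>3$, where $j=0$ if there is none, and all other $a_i$ are zero.

Suppose $j<T$. The inner product with $\kappa_{j,\ell}$ for $\ell\le m$, and (4) for $\ell=m+1$, give

$$w_{j,\ell}+1\ge\chi(w_{j,\ell-1}-1)\,\Phi'(w_{j,\ell})\ge0.$$

Thus $w_{j,\ell-1}\ge2$ forces $w_{j,\ell}>3$. Starting from $w_{j,0}=2$, we reach $z_{j+1}>3$, which contradicts the choice of $j$.

(c) The derivative of $W$ with respect to $\kappa_{i,\ell}$ in a unit direction $e$ is

$$a_i\cdot\partial_{w_{i,\ell}}\varphi_i\cdot\langle e,\rho_{C_1}(y_\ell)\rangle.$$

Each factor and its gradient in $v$ are bounded by $C$. This remains true when some directions $u_r$ are zero.

(d) Near $v$ we have $\Psi(z_i)=\theta_i=a_i=0$ for all $i>j$. The only other occurrence of these $u_i$ is in the last summand of $\varphi_j$. Its factor $\chi(w_{j,m}-1)$ vanishes at $v$ together with its gradient. ∎

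*Scaling.* Let $\mu=L/(Cm)$ and $T=\lfloor cK/m^2\rfloor$. By Lemma 3(a), the function $(\varepsilon/\mu)f(\mu\,\cdot/\sqrt\varepsilon)$ satisfies Assumption 1. We may therefore work with $f$ itself, with the goal $\|\nabla f\|\le1$, and with noise $\mathcal N(0,\varsigma^2I_d)$, where $\varsigma^2=\sigma^2/(\varepsilon d)$. Since the instance is random, we may also fix the shared string.

### B.3 Reduction to one level

Fix a length $t<N\min_ih_i$, and extend the protocol past its end by dummy operations. Let $Q=CnNK$. This bounds the number of outputs plus the number of queries begun by time $(T+1)t$.

**The hybrid run.** Keep a counter $J$, initially zero. When a query is chosen, increase $J$ for as long as $J<T$ and the query has $w_{J,m}>1$. Then answer the query using $f^{(J)}$.

Let $\tau_j$ be the time at which the counter reaches $j$, and call the query that causes this the *opening query*. For $j=0$, take $\tau_0=0$ and the first query.

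**Windows.** Condition on all directions $u_i$, on the keys of levels below $j$, and on the noise of all queries preceding the opening query. This determines $\tau_j$ and the content of all earlier operations. The keys $\kappa_\ell:=\kappa_{j,\ell}$ and the remaining noise keep their original independent laws. Write $w_\ell=w_{j,\ell}$.

The *window* consists of the operations from the opening query until time $\tau_j+t$. An answer or a bit is *fresh* if it is both begun and delivered in the window. Worker $i$ receives $b_i\le\lfloor t/h_i\rfloor$ fresh answers, and a link of rate $\beta$ carries at most $\beta t$ fresh bits.

If $N=1$, there are no fresh answers. Otherwise $\varsigma^{-2}\le2d/N$.

**Restricted windows.** Let $A_0\supseteq A_1\supseteq\dots\supseteq A_m=\emptyset$ be sets of nodes, where $A_0$ contains all nodes. In the *restricted window*, queries are answered using $f^{(j)}$, except that $\kappa_\ell$ is replaced by zero for nodes outside $A_{\ell-1}$. A *violation* is a query by a node outside $A_\ell$ with $w_\ell>1$ for some $\ell\ge1$, computed with the true key.

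**Lemma 4.** *Let $d\ge CK^2\log(2nNK)$. If every restricted window contains a violation with probability at most $1/8$, then the protocol does not solve the problem in time $Tt/2$.*

*Proof.* A nonviolating query by a node in $A_r\setminus A_{r+1}$ has $w_\ell\le1$ for $r<\ell\le m$. The corresponding summands of $\varphi_j$ vanish together with their gradients, whether or not the keys $\kappa_{r+2},\dots,\kappa_m$ are replaced by zero. The counter also stays at $j$.

The restricted window therefore agrees with the hybrid run until the first violation. Hence, for every $j<T$,

$$\Pr(\tau_j\le Tt/2\ \text{ and }\ \tau_{j+1}\le\tau_j+t)\le1/8.$$

If $\tau_T\le Tt/2$, then at least $T/2$ of these events occur. By Markov's inequality, this has probability at most $1/4$.

While the counter is below $i$, the hybrid run coincides with the hybrid run in which $u_i$ is replaced by zero. That run is independent of $u_i$. Consider the event that, for some $i$, a query or output has $z_i\ge1$ while the updated counter is below $i$. By Fact 1, its probability is at most

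$$TQ\exp\Big(-\frac{\lfloor d/(2T)\rfloor}{4R^2}\Big)\le\frac1{12}.$$

Outside this event, Lemma 3(d) shows that the true and hybrid runs agree. If also $\tau_T>Tt/2$, then every output has $z_T<1$ and fails by Lemma 3(b). The success probability, averaged over instances, is thus at most $1/3$. ∎

### B.4 Learning a key

Consider a restricted window, and fix all keys except $\kappa=\kappa_\ell$. Call a query a *hit* if $w_\ell>1$. Put $\delta=1/(16C_1^2)$. By Fact 1, any $Q$ queries that are independent of $\kappa$ contain a hit with probability at most

$$Qe^{-4\delta q}.\tag{5}$$

For a collection of fresh answers, let $\Lambda$ be the product of the ratios of their conditional Gaussian densities under the key $\kappa$ and under the key $0$. By Lemma 3(c), the two means differ by at most $C$. Under $\kappa$, each factor therefore has conditional expectation at most $e^{C/\varsigma^2}$. If $b$ of the answers go to nodes of $A_{\ell-1}$, then

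$$\mathbb E_\kappa\Lambda\le e^{Cbd/N}.\tag{6}$$

The first lemma handles downlinks and cuts.

**Lemma 5.** *Let $X$ be a set of nodes. Suppose that at most $B$ fresh bits enter $X$, and that $X\cap A_{\ell-1}$ receives at most $b$ fresh answers. Then $X$ makes a hit with probability at most $2^{B+1}Qe^{Cbd/N-\delta q}$.*

*Proof.* For each possible incoming string, run $X$ in isolation with that string and the actual noise. The actual behavior of $X$ is one of these at most $2^B$ runs.

Fix one of them. By (6), the event $\Lambda>e^{\delta q}$ has probability at most $e^{Cbd/N-\delta q}$. On its complement, change measure to the run whose oracle uses the key $0$. There the queries are independent of $\kappa$, so (5) bounds the remaining probability of a hit by $Qe^{-3\delta q}$. Now sum over the strings. ∎

For uplinks, counting bits is not enough. We need to show that a bit from a worker with $b_i$ samples carries only $O(b_i/N)$ information about the key. We adapt the Fisher information argument of Barnes et al. (2020) to adaptively chosen queries. We then pass to mutual information by a log-Sobolev inequality, in the spirit of Aras et al. (2019).

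**Lemma 6.** *Let $m=\ell=2$ and $b=\max_ib_i$. In the server model, let worker $i$ send $B_i$ fresh bits and put*

$$\mathcal E=\sum_{i\in A_1}b_i\min\{B_i,d\}.$$

*For a public board with $B'$ fresh bits, put $\mathcal E=bB'$ instead. In both cases, the probability of a hit is at most*

$$\frac{C\mathcal E}{Nd}+\frac Cd+3nQe^{Cbd/N-\delta q}.$$

*Proof.* Let $\Pi$ be the string of all fresh bits. We consider only strings $\pi$ in which the server's bits, if any, follow the protocol.

*Step 1: factorization.* Run worker $i$ in isolation, feeding it the incoming bits of $\pi$. Let $\alpha_{i,\pi}(\kappa)$ be the probability that its outgoing bits agree with $\pi$. By induction over time, $\Pi=\pi$ exactly when all isolated runs agree with $\pi$. The workers have independent noise, so

$$P_\kappa(\pi):=\Pr(\Pi=\pi\mid\kappa)=\prod_i\alpha_{i,\pi}(\kappa).$$

Given $\kappa$ and $\Pi=\pi$, the answers $Y_i$ of worker $i$ are distributed as in its isolated run conditioned on agreement. Gaussian densities are positive, so whether $\alpha_{i,\pi}(\kappa)$ is positive does not depend on $\kappa$.

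*Step 2: one worker.* The score of the answers of worker $i$ is

$$Z_i=\varsigma^{-2}\sum_rD_r^\top\zeta_r,$$

where $\zeta_r$ is the noise of its $r$-th fresh answer and $D_r$ is the Jacobian from Lemma 3(c). Each $D_r$ is determined before $\zeta_r$ is drawn. In both the isolated and the actual run, $Z_i$ therefore satisfies the hypothesis of Fact 3 with $\eta_i=Cb_id/N$. For $i\notin A_1$ it is zero.

Differentiating under the integral gives

$$s_i:=\nabla_\kappa\log\alpha_{i,\Pi}(\kappa)=\mathbb E_\kappa[Z_i\mid\Pi].$$

Jensen's inequality in the actual run, and Fact 3 in the isolated run, yield

$$\mathbb E_\kappa\|s_i\|^2\le q\eta_i,\qquad\|s_i\|^2\le2\eta_i\log\frac1{\alpha_{i,\Pi}(\kappa)}.\tag{7}$$

In the server model, replacing worker $i$ by a source of fair coins shows that

$$\sum_\pi2^{-B_i}\prod_{r\ne i}\alpha_{r,\pi}(\kappa)=1.$$

Hence $\mathbb E_\kappa[1/\alpha_{i,\Pi}]\le2^{B_i}$, and so $\mathbb E_\kappa\log(1/\alpha_{i,\Pi})\le B_i$.

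For a public board, the sum $\sum_i\mathbb E_\kappa\log(1/\alpha_{i,\Pi})$ is the entropy of $\Pi$ given $\kappa$, which is at most $B'$. In both cases, (7) gives

$$\sum_i\mathbb E_\kappa\|s_i\|^2\le Cd\,\mathcal E/N.$$

*Step 3: all workers.* The protocol can be run with a different key $\kappa^i$ at each worker, so

$$\sum_\pi\prod_i\alpha_{i,\pi}(\kappa^i)=1$$

identically. Differentiate with respect to $\kappa^i$ and $\kappa^r$, where $i\ne r$, and set all keys equal to $\kappa$. This gives $\mathbb E_\kappa\langle s_i,s_r\rangle=0$.

Let $\bar P$ be the marginal law of $\Pi$. Apply Fact 2 to each nonzero function $\kappa\mapsto P_\kappa(\pi)$ and sum over $\pi$:

$$I:=\mathbb E\log\frac{P_\kappa(\Pi)}{\bar P(\Pi)}\le\frac1q\sum_i\mathbb E\|s_i\|^2\le\frac{C\mathcal E}N.$$

*Step 4: from information to hits.* Fix a worker $i$ and define a reference law for $(\kappa,\Pi,Y_i)$. Draw $\Pi$ from $\bar P$. Draw $Y_i$ from the isolated run with key $0$, conditioned on agreement with $\Pi$. Draw $\kappa$ independently. The actual law has density

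$$\frac{P_\kappa(\Pi)}{\bar P(\Pi)}\cdot\Lambda_i\cdot\frac{\alpha_{i,\Pi}(0)}{\alpha_{i,\Pi}(\kappa)}$$

with respect to the reference law, where $\Lambda_i$ is the likelihood ratio of $Y_i$. We bound the actual probability that each factor exceeds $e^{\delta q}$.

- The first factor is common to all workers. Its reciprocal has mean at most $1$, so the negative part of its logarithm does too. The probability is at most $(I+1)/(\delta q)$.
- For the second factor, (6) gives the bound $e^{Cbd/N-\delta q}$.
- The third factor has mean at most $1$, by the identity in Step 3. The probability is at most $e^{-\delta q}$.

Under the reference law, the queries of worker $i$ are independent of $\kappa$. By (5), the actual probability that it hits while no factor exceeds $e^{\delta q}$ is at most $e^{3\delta q}Qe^{-4\delta q}$. Sum over the workers, counting the first factor once. ∎

### B.5 Theorem 1

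Take $m=2$ and $t=t^\star/(2M)$, where $M$ is a large integer constant. Let

$$A_1=\{i:\beta_i^\downarrow t^\star/2\ge d\}.$$

Since $t^\star\le N\min_ih_i$, this length $t$ is admissible. Both conditions in (2) fail at time $t^\star/2$, and $\lfloor a/M\rfloor\le\lfloor a\rfloor/M$ for $a\ge0$. Therefore

$$b_i\le N/M\ \text{ for all }i,\qquad\mathcal E\le Nd/M.$$

A worker outside $A_1$ receives at most $d/M$ fresh bits. Apply Lemma 5 to each such worker with $\ell=1$, and apply Lemma 6 for $\ell=2$. The probability of a violation is at most

$$\frac CM+\frac Cd+CnQ\exp\Big(\frac{Cd}M-\delta q\Big).$$

Since $q=\lfloor d/4\rfloor$, this is at most $1/8$ for a large constant $M$ and the assumed $d$. By Lemma 4, no protocol solves the problem in time $Tt/2=\Omega(Kt^\star)$. ∎

### B.6 Theorem 3

We may assume $B\ge1$. Run the protocol with $h_i=1$ and a board of rate $\beta=B/S$, filling idle slots with dummy operations. A round in which $B''$ bits are written takes time at most $2+2B''/\beta$. The whole run therefore takes time at most $4S$.

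Take $m=2$, $A_1=A_0$ and $t=8S/T$. Suppose that $S\le cNK$ and $SB\le c\,dNK^2$, with $c$ small. Then $t\le N/M$ for a large constant $M$, and

$$\mathcal E\le\beta t^2=64SB/T^2\le Nd/M.$$

Lemma 6 bounds the probability of a violation by $1/8$. Lemma 4, whose proof does not depend on how bits are routed, shows that the protocol fails.

For tightness, take $\bar K$ from Section B.1 and use $s=\lceil2N\bar K/S\rceil\le n$ workers. At each step, each of them averages $\lceil N/s\rceil$ gradients and writes $\mathcal Q_d$ of the average. The mean of these messages is unbiased, with second moment at most $C(\|\nabla f\|^2+\varepsilon)$. The convergence and overflow arguments of Section B.1 apply. The method uses $\bar K\lceil N/s\rceil\le S$ rounds and $2ds\bar K=O(dNK^2/S)$ bits. ∎

### B.7 Theorem 4

As in Tyurin (2026), we describe the network by the tree of Fact 4. Contract its edges of weight at least $2d/t^\circ$ to obtain a tree $\mathcal T_0$ of clusters. By the definition of $t^\circ$, each cluster $U$ satisfies

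$$\sum_{i\in U}\lfloor t^\circ/(2h_i)\rfloor<N.$$

Each edge of $\mathcal T_0$ defines a cut of capacity below $2d/t^\circ$.

Let $\mathcal T_\ell$ be the smallest subtree containing all vertices of degree at least three in $\mathcal T_{\ell-1}$. If $\mathcal T_\ell$ has at least two vertices, then each of its leaves has at least two branches of $\mathcal T_{\ell-1}$ outside $\mathcal T_\ell$. These branches are disjoint, and each contains a leaf of $\mathcal T_{\ell-1}$. The number of leaves thus drops by at least half, so $\mathcal T_m$ is empty for $m=\lceil\log_2n\rceil+1$.

Let $A_\ell$ be the union of the clusters in $\mathcal T_\ell$. Put $t=t^\circ/(2M)$ with $M=\lceil Cm\rceil$. This is admissible because $t^\circ\le N\min_ih_i$.

Consider a cluster $U\notin\mathcal T_\ell$. Either it lies outside $\mathcal T_{\ell-1}$, or it has degree at most two there. Deleting at most two edges of $\mathcal T_0$ therefore separates it from all other clusters of $\mathcal T_{\ell-1}$. Let $X$ be the set of nodes in its component.

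Every link entering $X$ crosses one of these cuts, so at most $2d/M$ fresh bits enter $X$. Also $X\cap A_{\ell-1}\subseteq U$ receives at most $N/M$ fresh answers. By Lemma 5 and a union bound over $U$ and $\ell$, a violation has probability at most

$$2nmQ\exp\Big(\frac{Cd}M-\delta\Big\lfloor\frac d{2m}\Big\rfloor\Big)\le\frac18,$$

once the constant in $M$ is large. By Lemma 4, no protocol solves the problem in time $Tt/2=\Omega(Kt^\circ/m^3)$. ∎
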